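# The Second-Order Minimax Error of Strategyproof Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ agents holds a value in $[0,1]$ and truthfully answers one question with $k$ choices. Kahng, Kehne and Procaccia showed that the best worst-case mean squared error (MSE) for the sum of the values is $\Theta(n/k^2)$, and that the best mean absolute error (MAE) is $\Theta(\sqrt n/k)$. For every $k$, we show that the optimal MSE is $v_kn-\Theta(\sqrt n)$ and the optimal MAE is $\sqrt{2v_kn/\pi}+O(1)$, where $v_k$ is the least worst-case variance of an unbiased question. Thus summing independent unbiased reports is optimal to first order, but its MSE can always be beaten in the second. For two choices we find the coefficient of $\sqrt n$ exactly. A second round of questions multiplies this coefficient by more than five, and further rounds leave it unchanged.

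## 1. Introduction

A conference organizer who must order meals would like to know how many invitees will come. Few invitees can state an exact probability of attending, but most can say which of a few ranges contains it. The organizer may choose the ranges at random, correlate them across invitees, and combine the answers by any formula. She may even wait for some answers before writing the remaining questions.

Kahng et al. (2020) determined the order of the best worst-case error for one round of such questions. Their proof places the MSE between $n/(12k^2)$ and $n/(4(k-1)^2)$. These bounds differ by a factor of 12 for yes-or-no questions, and by more than 3 for every $k$. They are too far apart to tell the organizer which of her options matter. We therefore ask:

> What exactly is the smallest worst-case error, and how much is gained by bias, nonlinear aggregation and interaction?

### 1.1. Our Approach and Results

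For every fixed $k\ge2$, Theorem 1 gives the minimax errors over all one-round estimators:

$$\mathsf{mse}^*=v_kn-\Theta(\sqrt n),\qquad \mathsf{mae}^*=\sqrt{2v_kn/\pi}+O(1).$$

Sequential questioning changes neither leading term. For $k=2$, Theorem 2 sharpens the MSE to

$$\frac{n}{2(e^2-1)}-(0.0213\ldots)\sqrt n+O(1)\quad\text{with one round,}$$

$$\frac{n}{2(e^2-1)}-(0.1156\ldots)\sqrt n+o(\sqrt n)\quad\text{with two or more rounds.}$$

The proofs rest on the observation that unbiasedness needs to be enforced only at the endpoints $0$ and $1$. Duality then yields a prior with atoms at both endpoints. Our lower bounds move a small random amount of mass between these atoms. Our upper bound on MSE uses a quadratic aggregator whose bias is paid for by a matching drop in variance.

### 1.2. Related Work

Subtractive dithering (Roberts, 1962; Schuchman, 1964) gives MSE $n/(12(k-1)^2)$. Ben-Basat et al. (2021) study the worst-case error of sending one number with one bit and shared randomness. Jiang et al. (2026) find the optimal unbiased one-bit code for a known source, and we use their codes in Section 4.2.

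Closest to our binary case is the work of Park et al. (2026), who solve unbiased mean estimation under local differential privacy in the high-privacy regime. When the privacy constraint is removed, their mechanism and prior become the rule and prior that start Section 4. In particular, the upper bound $n/(2(e^2-1))$ follows from their work. We use one-agent facts of this kind as tools. Our contribution is the analysis of arbitrary $n$-agent estimators beyond the leading term.

Suresh et al. (2022) correlate quantizers across agents and obtain bounds that are tight up to constant factors. Kipnis & Duchi (2022) find sharp first-order constants for adaptive one-bit estimation of a location parameter. Like them, we use the van Trees method (Gill & Levit, 1995). The gain of order $\sqrt n$ from shrinkage is modeled on the binomial estimator of Hodges & Lehmann (1950) and on second-order minimax theory (Levit, 1980).

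## 2. The Model

Agent $i\in[n]$ holds $p_i\in[0,1]$, and the target is $S=\sum_ip_i$. A *question* partitions $[0,1]$ into at most $k$ intervals, called *cells*. The answer is the cell containing $p_i$. Suitable payments make such questions truthful (Lambert & Shoham, 2009), so we follow Kahng et al. in taking answers to be correct.

An *estimator* draws a random seed, chooses one question per agent, and outputs a function $q(p)$ of the seed and the answers. Define

$$\mathsf{mse}^*=\inf_q\sup_p\mathbb E(q(p)-S)^2,\qquad \mathsf{mae}^*=\inf_q\sup_p\mathbb E|q(p)-S|.$$

A *sequential* estimator may use earlier answers to choose the next agent and question. It still asks each agent only once. We write $\mathsf{mse}^{\rm seq}$ and $\mathsf{mae}^{\rm seq}$ for the corresponding infima. Implicit constants may depend on $k$, but never on $n$ or $p$.

We use two published results.

* **Minimax theorem** (Fan, 1953). Let $\mathcal P$ be compact and convex, and let $\mathcal Y$ be convex. If a real function on $\mathcal P\times\mathcal Y$ is affine in each argument and upper semicontinuous in the first, then its $\inf_{\mathcal Y}\max_{\mathcal P}$ equals its $\max_{\mathcal P}\inf_{\mathcal Y}$.
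* **Mean central limit theorem** (Goldstein, 2010). Let $W_1$ denote Wasserstein distance, the largest difference in the expectation of a 1-Lipschitz function. Independent centered variables $X_i$ of total variance $D>0$ satisfy

$$W_1\Big(\sum_iX_i,\ \mathcal N(0,D)\Big)\le \frac1D\sum_i\mathbb E|X_i|^3\le\max_i\|X_i\|_\infty.\tag{1}$$

## 3. Worst-Case Guarantees

A *rule* is a nondecreasing function $y:[0,1]\to\mathbb R$ with at most $k$ values. Its level sets form a question whose answer reveals $y(p_i)$. A random rule $Y$ is *unbiased* if $\mathbb EY(x)=x$ for all $x$. Put

$$v=v_k:=\inf_{Y\text{ unbiased}}\ \sup_x\operatorname{Var}Y(x),$$

and call $Y$ *optimal* if it attains the infimum.

For example, let $h=1/(k-1)$, draw $t$ uniformly from $(0,h)$, and round $x$ to the nearest point of $t-h/2+h\mathbb Z$, breaking ties downward. This is subtractive dithering. Its error is uniform on $[-h/2,h/2]$, so $v\le h^2/12$. Every rule has $\int_0^1(y(x)-x)^2dx\ge1/(12k^2)$, so $v\ge1/(12k^2)$.

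**Theorem 1.** *For every fixed $k\ge2$, as $n\to\infty$,*

$$\mathsf{mse}^*=v_kn-\Theta(\sqrt n),\qquad \mathsf{mae}^*=\sqrt{2v_kn/\pi}+O(1).$$

*Moreover,*

$$\mathsf{mse}^{\rm seq}\ge v_kn-O(n^{2/3}),\qquad \mathsf{mae}^{\rm seq}\ge\sqrt{2v_kn/\pi}-O(n^{1/6}).$$

*All the lower bounds hold even if cells may be arbitrary Borel sets.*

Lemmas 3 and 9 will also show that $0.939<12(k-1)^2v_k<1$ for every $k$. We first construct the prior, then prove the upper bounds, and finish with the lower bounds.

### 3.1. A Least Favorable Prior

Call a random rule *admissible* if $Y(0)$ and $Y(1)$ are square integrable and $\mathbb E[Y(1)-Y(0)]\ge1$. For one-sided limits we use the conventions $Y(0-)=Y(0)$ and $Y(1+)=Y(1)$.

**Lemma 1.** *Let $Y$ be admissible, with $\mathbb E(Y(x)-x)^2\le f(x)$ for a continuous $f$. Put $\mu(x)=\mathbb EY(x)$ and $\Delta=\sup_x|\mu(x)-x|$. There are an unbiased random rule $Y^\circ$ and a deterministic map $x\mapsto x'$ such that*

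$$|x'-x|\le2\Delta,\qquad \operatorname{Var}Y^\circ(x)\le f(x'),\qquad Y^\circ(x)+\mu(0)\in\{Y(x'-),Y(x'+)\}.$$

*Proof.* Let $x'=\min\{z:\mu(z+)\ge x+\mu(0)\}$, which exists by admissibility. Then

$$x+\mu(0)=(1-w_x)\mu(x'-)+w_x\mu(x'+)$$

for some $w_x\in[0,1]$. This gives $|x'-x|\le2\Delta$.

Draw an independent uniform $U\in[0,1]$. Let $Y^\circ(x)+\mu(0)$ equal $Y(x'+)$ if $U<w_x$, and $Y(x'-)$ otherwise. Then $Y^\circ$ is unbiased and has at most $k$ values. It is nondecreasing because $(x',w_x)$ increases lexicographically with $x$. Finally, dominated convergence gives $\mathbb E(Y(x'\pm)-x')^2\le f(x')$, which bounds the variance. □

For a distribution $P$ on $[0,1]$ and $\tau\ge0$, define

$$L_{P,\tau}(y)=\int(y(x)-x)^2dP-2\tau\big(y(1)-y(0)-1\big),\qquad \Lambda(P,\tau)=\inf_{\text{rules }y}L_{P,\tau}(y).$$

Call $P$ *least favorable* if $\Lambda(P,v)=v$.

**Lemma 2.**

*(a) The function $\Lambda$ is upper semicontinuous, with the weak topology on $P$. For continuous $f$,*

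$$\inf_Y\sup_x\big[\mathbb E(Y(x)-x)^2-f(x)\big]=\max_{P,\tau}\Big[\Lambda(P,\tau)-\int f\,dP\Big],$$

*where $Y$ ranges over finitely supported admissible random rules.*

*(b) We have $\Lambda(P,\tau)\le v-(\tau-v)^2/(v+\frac14)$, and a least favorable $P$ exists.*

*(c) Every least favorable $P$ has atoms at $0$ and $1$, and satisfies $L_{P,v}(y)\ge v$ for every Borel function $y$ with at most $k$ values.*

*(d) An optimal $Y$ exists, and every optimal $Y$ is bounded. If $P$ is least favorable, then almost surely every function $z$ that is constant on the cells of $Y$ satisfies*

$$\int(Y(x)-x)z(x)\,dP=v\,\big(z(1)-z(0)\big).\tag{2}$$

*Proof.* (a) Suppose a rule has values $y_1\le\dots\le y_k$. Keep $y(0)=y_1$ and $y(1)=y_k$, and send each interior $x$ to a nearest value. No error increases, so we may restrict attention to rules of this form. For them, $(y(x)-x)^2$ is bounded and upper semicontinuous in $x$. Hence $\Lambda$ is an infimum of upper semicontinuous functions.

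Write $\sup_x$ as $\max_P$ and apply the minimax theorem. For fixed $P$, the single constraint $\mathbb E[Y(1)-Y(0)]\ge1$ is strictly feasible. Lagrange duality therefore gives the formula.

(b) Average $L_{P,\tau}$ over $\frac12+(1+s)(Y-\frac12)$, where $Y$ is unbiased and $s>-1$. Letting the worst-case variance of $Y$ tend to $v$ gives

$$\Lambda(P,\tau)\le(1+s)^2v+s^2/4-2\tau s.$$

Take $s=(\tau-v)/(v+\frac14)$. Part (a) with $f=0$ and Lemma 1 give $\max\Lambda\ge v$. So the maximum equals $v$ and is attained at $\tau=v$.

(c) If $P(\{0\})=0$, then letting $y(0)\to-\infty$ gives $\Lambda(P,v)=-\infty$. The same argument applies at $1$.

Up to a constant, $L_{P,v}(y)$ equals $\int(y(x)-\phi(x))^2dP$, where $\phi(0)=-v/P(\{0\})$, $\phi(1)=1+v/P(\{1\})$, and $\phi(x)=x$ otherwise. For a given set of values, the best $y$ picks one nearest to $\phi(x)$. This $y$ is a rule because $\phi$ is increasing.

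(d) Take a minimizing sequence in (a) with $f=0$. The vectors $(y_1,\dots,y_k)$ have bounded second moments, so a subsequence converges in distribution, with convergent expectations. The squared error at each $x$ is a continuous nonnegative function of this vector. The limit is therefore admissible, with mean squared error at most $v$ everywhere. Lemma 1 turns it into an optimal rule.

Any optimal $Y$ has $\mathbb EL_{P,v}(Y)\le v$, so $L_{P,v}(Y)=v$ almost surely. The two atoms then bound $Y(0)$ and $Y(1)$. By (c), the function $s\mapsto L_{P,v}(Y+sz)$ is minimized at $0$, and differentiating gives (2). □

The next lemma provides the randomness that our aggregator exploits.

**Lemma 3.** *We have $v<1/(12(k-1)^2)$, and every optimal $Y$ has $a:=\operatorname{Var}(Y(1)-Y(0))>0$.*

*Proof.* Suppose subtractive dithering were optimal. Apply (2) to the indicator of the first cell and let $t\uparrow h$. Then apply it to the indicator of the second cell and let $t\downarrow0$. We obtain

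$$\int_{[0,h)}(h/2-x)\,dP=-v,\qquad\int_{(0,h]}(h/2-x)\,dP\ge0.$$

But the second integral equals the first minus $\frac h2P(\{0,h\})$, a contradiction.

If $a=0$, then $Y(1)=Y(0)+1$ almost surely. The values of $Y$ then occupy at most $k-1$ points of the circle $\mathbb R/\mathbb Z$. The average squared distance to such a set is at least $1/(12(k-1)^2)$, which contradicts the first claim. □

### 3.2. Upper Bounds

Let $Y$ be a bounded unbiased rule. Let $\xi$ be a bounded random variable drawn jointly with it, with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Give each agent an independent copy of the pair. Write $Y_i$ for the value of agent $i$'s rule at $p_i$, put $Z_i=\xi_i(Y_i-\frac12)$, and output

$$q=\sum_iY_i-\frac1{\sqrt n}\sum_iZ_i-\frac1n\sum_{i\ne j}\xi_iZ_j+\frac1n\sum_i\xi_iZ_i.\tag{3}$$

The second term shrinks the estimate. The third removes enough variance to pay for the resulting bias, and the fourth cancels a cross term.

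**Lemma 4.** *Let $\gamma(x)=\operatorname{Cov}\big(Y(x),\xi(Y(x)-\frac12)\big)$. For every $p$,*

$$\mathbb E(q-S)^2=\sum_i\Big[\operatorname{Var}Y(p_i)-\frac{2\gamma(p_i)}{\sqrt n}\Big]+O(1),$$

*where the constant depends only on the bounds on $Y$ and $\xi$.*

*Proof.* Put $e_i=Y_i-p_i$, $\beta_i=\mathbb EZ_i=\mathbb E\xi_ie_i$, $\zeta_i=Z_i-\beta_i$ and $\kappa_i=\mathbb E\xi_i\zeta_i$. Let $\bar\beta$ and $\bar\kappa$ be the averages over $i$. Then

$$q-S=(\bar\kappa-\sqrt n\,\bar\beta)+\sum_i\Big(e_i-\bar\beta\xi_i-\frac{\zeta_i}{\sqrt n}+\frac{\beta_i\xi_i+\xi_iZ_i-\kappa_i}{n}\Big)-\frac1n\sum_{i\ne j}\xi_i\zeta_j.$$

The three parts are orthogonal by independence. The first has square $n\bar\beta^2-2\sqrt n\,\bar\beta\bar\kappa+O(1)$. The second has second moment

$$\sum_i\mathbb Ee_i^2-n\bar\beta^2-\frac2{\sqrt n}\sum_i\gamma(p_i)+2\sqrt n\,\bar\beta\bar\kappa+O(1).$$

The third has second moment $O(1)$. Adding them proves the lemma. □

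The gain $\gamma(x)$ depends on $x$. We perturb the rule to spread it evenly.

**Lemma 5.** *Let $Y$ be optimal and let $a$ be as in Lemma 3. Then*

$$\mathsf{mse}^*\le vn-(2v\sqrt a-o(1))\sqrt n,\qquad\mathsf{mae}^*\le\sqrt{2vn/\pi}+O(1).$$

*Proof.* For MAE, output $\sum_iY_i$ and apply (1).

For MSE, take $\xi=(Y(1)-Y(0)-1)/\sqrt a$. The function $\gamma$ is Lipschitz, because $Y$ and $\xi$ are bounded and $\mathbb E|Y(x)-Y(x')|=|x-x'|$. Apply (2) with $z=\xi(Y-\frac12)$ and take expectations. For every least favorable $P$, this gives

$$\int\gamma\,dP=v\sqrt a.\tag{4}$$

Let $(P^s,\tau^s)$ attain the maximum in Lemma 2(a) for $f=2s\gamma$, and let $s\downarrow0$. Comparison with a least favorable prior shows that $\Lambda(P^s,\tau^s)\ge v-O(s)$. Thus $\tau^s\to v$ by Lemma 2(b), and every limit point of $P^s$ is least favorable by semicontinuity. By (4), $\int\gamma\,dP^s\to v\sqrt a$.

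Fix $\eta>0$; constants below may depend on it. Since $\Lambda\le v$, Lemma 2(a) now supplies a fixed $s>0$ and a finitely supported admissible $Y'$ with

$$\mathbb E(Y'(x)-x)^2\le v+2s\big(\gamma(x)-v\sqrt a+\eta\big)\quad\text{for all }x.$$

Put $\varepsilon=n^{-1/2}$. Draw $(Y,\xi)$ and, independently with probability $\varepsilon/s$, replace $Y$ by $Y'$ while keeping $\xi$. The mixture is admissible and has bias $O(\varepsilon)$. It satisfies the last display with $\varepsilon$ in place of $s$.

Since $\gamma$ is Lipschitz, Lemma 1 gives an unbiased $Y^\circ$, bounded uniformly in $n$, with

$$\operatorname{Var}Y^\circ(x)\le v+2\varepsilon\big(\gamma(x)-v\sqrt a+\eta\big)+O(\varepsilon^2),\qquad\mathbb E|Y^\circ(x)-Y(x)|=O(\varepsilon).$$

By the second bound, replacing $Y$ with $Y^\circ$ changes $\gamma$ by $O(\varepsilon)$. Lemma 4 for $(Y^\circ,\xi)$ gives MSE at most $vn-2(v\sqrt a-\eta)\sqrt n+O(1)$. As $\eta$ is arbitrary, the claim follows. □

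### 3.3. Lower Bounds

In this subsection cells may be arbitrary Borel sets. Fix a least favorable $P$. Consider a family $(P_\theta)_{|\theta|\le\theta_0}$ with $P_0=P$, whose density with respect to $P$ is at least $\frac12$ and is a polynomial in $\theta$ with bounded coefficients. Write $\lambda_\theta=\partial_\theta P_\theta$.

We draw $\theta$ from a prior, and then draw the $p_i$ independently from $P_\theta$. By conditioning on the seed, it suffices to bound the average error of deterministic estimators. Cells of zero mass can be ignored.

For a cell $C$, let $m(C,\theta)$ and $d(C,\theta)$ be the mean and variance of $P_\theta(\cdot\mid C)$. Let $s(C,\theta)=\lambda_\theta(C)/P_\theta(C)$. For a question $\mathcal B$, define

$$g(C,\theta)=d+2v\,\partial_\theta m-v^2s^2,\qquad H(\mathcal B,\theta)=\sum_{C\in\mathcal B}P_\theta(C)\,g(C,\theta).$$

These quantities and their first two derivatives in $\theta$ are bounded uniformly over cells and questions. Since $P_\theta(C)\,\partial_\theta m=\int_C(x-m)\,d\lambda_\theta$, minimizing a quadratic on each cell gives

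$$H(\mathcal B,\theta)=\min_{y\text{ constant on cells}}\Big[\int(y-x)^2dP_\theta-2v\int(y-x)\,d\lambda_\theta\Big].\tag{5}$$

Number the agents in the order they are asked, with questions $\mathcal B_i$ and answers $C_i$. Even for a sequential estimator, the inputs producing a given transcript form the box $\prod_iC_i$. So, given $\theta$ and the transcript, the $p_i$ are independent, and $S$ has mean and variance

$$M(\theta)=\sum_im(C_i,\theta),\qquad D(\theta)=\sum_id(C_i,\theta).$$

**Lemma 6.** *For every small $\sigma>0$ there is a symmetric prior, with $\mathbb E\theta^2=\sigma^2$ and $\mathbb E\theta^4\le3\sigma^4$, under which every deterministic sequential estimator satisfies*

$$\mathbb E(q-S)^2\ge\mathbb E\sum_iH(\mathcal B_i,\theta)-v^2/\sigma^2-O(1).$$

*Proof.* Take the density $\pi(\theta)\propto(1-\theta^2/\theta_0^2)^j$, where the real number $j\ge2$ solves $\sigma^2=\theta_0^2/(2j+3)$. Beta integrals give the moment claims, as well as

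$$I:=\int\frac{\pi'^2}{\pi}=\frac{j(2j+1)}{(j-1)\theta_0^2}=\sigma^{-2}+O(1).$$

Let $\Xi=\pi'/\pi+\sum_is(C_i,\theta)$. This is the logarithmic derivative of the joint density of $\theta$ and the transcript. Integration by parts gives $\mathbb E(q-M)\Xi=\mathbb EM'$. Given $\theta$, the terms $s(C_i,\theta)$ are martingale differences, so $\mathbb E\Xi^2=I+\mathbb E\sum_is(C_i,\theta)^2$.

Using $(q-M)^2\ge2v(q-M)\Xi-v^2\Xi^2$, we obtain

$$\mathbb E(q-S)^2=\mathbb ED+\mathbb E(q-M)^2\ge\mathbb E\sum_ig(C_i,\theta)-v^2I.$$

Finally, $g(C_i,\theta)$ has conditional mean $H(\mathcal B_i,\theta)$ given $\theta$ and the earlier answers. □

For the rest of this section, take

$$P_\theta=P+\theta(\delta_1-\delta_0),\qquad\alpha=\min\{P(\{0\}),P(\{1\})\},\qquad\theta_0=\alpha/2.$$

By (5) and Lemma 2(c), $H(\mathcal B,0)\ge v$ for every question. For a symmetric prior with $\mathbb E\theta^2\le\sigma^2$, Taylor expansion gives

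$$\mathbb E\sum_i\big[H(\mathcal B_i,\theta)-H(\mathcal B_i,0)\big]\ge\begin{cases}-O(n\sigma^2)&\text{in one round,}\\-O(n\sigma)&\text{sequentially.}\end{cases}\tag{6}$$

Indeed, in one round the questions are fixed, so the linear term has mean zero.

**Lemma 7.** *We have $\mathsf{mse}^*\ge vn-O(\sqrt n)$ and $\mathsf{mse}^{\rm seq}\ge vn-O(n^{2/3})$.*

*Proof.* Combine Lemma 6 with (6), taking $\sigma=n^{-1/4}$ and $\sigma=n^{-1/3}$ respectively. □

For MAE we also need the shape of the posterior distribution of $S$.

**Lemma 8.** *We have $\mathsf{mae}^*\ge\sqrt{2vn/\pi}-O(1)$ and $\mathsf{mae}^{\rm seq}\ge\sqrt{2vn/\pi}-O(n^{1/6})$.*

*Proof.* Use the prior proportional to $e^{-b\theta^2/2}$ on $[-\theta_0,\theta_0]$, with $b=n^{1/2}$ for one round and $b=n^{2/3}$ otherwise. Then $\mathbb E\theta^2\le1/b$. The posterior is proportional to $e^{-U}$, where

$$U(\theta)=\frac{b\theta^2}2-\sum_i\log P_\theta(C_i),\qquad J:=U''=b+\sum_is(C_i,\theta)^2.$$

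Put $\omega=(D+M'^2/J)^{1/2}$. Let $\hat\theta$ minimize $U$, and let hats denote evaluation at $\hat\theta$.

For every cell,

$$s(C,\theta)=\frac{s(C,0)}{1+\theta s(C,0)},\qquad\partial_\theta m(C,\theta)=\frac{\partial_\theta m(C,0)}{(1+\theta s(C,0))^2}\ge0.$$

Also, $d(C,\theta)=\min_y\int(x-y)^2\,dP_\theta(x\mid C)$. It follows that each of $J$, $M'$, $D$ and $\omega$ changes by a factor $1+O(|\theta-\theta'|)$ between any two parameters $\theta$ and $\theta'$.

*Step 1: good transcripts.* Call a transcript good if $|\hat\theta|\le\theta_0/2$ and at least $\alpha n$ answers meet $\{0,1\}$.

Since $U''\ge b$, the posterior on each side of $\hat\theta$ is $e^{-b(\theta-\hat\theta)^2/2}$ times a nonincreasing function of $|\theta-\hat\theta|$. Hence $\mathbb E(\theta-\hat\theta)^2\le1/b$ and $\mathbb E\hat\theta^2\le4/b$. The number of values in $\{0,1\}$ is binomial with mean at least $2\alpha n$. By Chebyshev's inequality, the transcript is good with probability $1-O(1/b)$.

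An answer containing exactly one endpoint has $|s|\ge1$. An answer containing both has $\partial_\theta m\ge1$. So good transcripts satisfy $\hat J+\hat M'\ge\alpha n$.

*Step 2: normal approximation.* Condition on a good transcript and put $z=\hat J^{1/2}(\theta-\hat\theta)$. On the range of $z$, the difference $U(\theta)-U(\hat\theta)$ equals $z^2/2+O(|z|^3\hat J^{-1/2})$. It is also at least $cz^2$ for a constant $c\in(0,\frac12)$.

The unnormalized density of $z$ therefore differs from $e^{-z^2/2}$ by $O(|z|^3e^{-cz^2}\hat J^{-1/2})$. The same bound holds outside the range of $z$, where $|z|\ge\theta_0\hat J^{1/2}/2$. As $\hat J\ge b\to\infty$, we get

$$W_1(z,\mathcal N(0,1))=O(\hat J^{-1/2}),\qquad \mathbb Ez^2=O(1).$$

Let $X$ be an independent standard normal variable. By (1), replacing $S$ with $M(\theta)+D(\theta)^{1/2}X$ costs at most $1$ in $W_1$. Replacing this with $\hat M+\hat M'(\theta-\hat\theta)+\hat D^{1/2}X$ costs $O(\hat M'/\hat J+(\hat D/\hat J)^{1/2})$. Replacing $z$ with a standard normal variable costs $O(\hat M'/\hat J)$. Thus

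$$W_1\big(S,\mathcal N(\hat M,\hat\omega^2)\big)\le1+O(\hat\omega\hat J^{-1/2}).$$

The mean absolute distance from a normal variable to a point is smallest at its mean. Still conditionally on the transcript, we conclude that

$$\mathbb E|q-S|\ge\sqrt{2/\pi}\,\hat\omega\big(1-O(\hat J^{-1/2})\big)-1\ge\sqrt{2/\pi}\ \mathbb E\min\{\omega(\theta),\sqrt n\}-O(1).\tag{7}$$

To verify the second inequality, consider two cases. If $\hat J\ge\alpha^2n/16$, it follows from $\mathbb E\omega(\theta)\le\hat\omega(1+O(n^{-1/2}))$. Otherwise $\hat M'\ge\alpha n/2$, so $\hat\omega\ge2\sqrt n$, and it follows from $\hat J\to\infty$.

*Step 3: averaging.* Bad transcripts cost $O(\sqrt n/b)=O(1)$, so the outer inequality in (7) also holds unconditionally.

Next, $\omega^2\ge D+2vM'-v^2J\ge vn+R$, where

$$R=\sum_i\big[g(C_i,\theta)-H(\mathcal B_i,\theta)\big]+\sum_i\big[H(\mathcal B_i,\theta)-H(\mathcal B_i,0)\big]-v^2b.$$

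Given $\theta$, the first sum is a martingale with bounded increments. Hence $\mathbb ER^2=O(n+n^2/b+b^2)=O(nb)$. By (6), $\mathbb ER\ge-O(b)$ for both choices of $b$.

Every real $u$ satisfies $\min\{\sqrt{(1+u)_+},2\}\ge1+u/2-u^2/2$. Take $u=R/(vn)$ and use $v\le\frac14$ to obtain

$$\mathbb E\min\{\omega,\sqrt n\}\ge\sqrt{vn}-O(b/\sqrt n).$$

Together with (7), this proves both claims. □

Lemmas 3, 5, 7 and 8 prove Theorem 1.

## 4. Estimation with Two Choices

For binary questions we can compute the second-order term of the MSE. Put

$$A=\frac1{2\sinh1},\qquad a_j=2A^2\int_{-1}^1\cosh^{2j}w\,dw-1,$$

so that $a_1=0.0185\ldots$ and $a_2=0.5455\ldots$.

**Theorem 2.** *For $k=2$,*

$$\mathsf{mse}^*=\frac{n}{2(e^2-1)}-\frac{\sqrt{a_1n}}{e^2-1}+O(1),\qquad\mathsf{mse}^{\rm seq}=\frac{n}{2(e^2-1)}-\frac{\sqrt{a_2n}}{e^2-1}+o(\sqrt n).$$

*Two rounds suffice to attain the second bound.*

We begin with the non-private limit of the construction of Park et al. (2026). Parametrize $t\in[0,1]$ by $w\in[-1,1]$, and set

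$$t=\tfrac12+A\sinh w,\qquad F(t)=\tfrac12(1+\tanh w),\qquad G(t)=2A\cosh w,\qquad\Phi=F(1-F).$$

Let $P$ have distribution function $F$ on $[0,1)$. It has mass $\alpha=1/(e^2+1)$ at each endpoint. Draw $w$ uniformly, so that $t$ has density $1/G$, and put

$$Y(x)=t+G(t)\big(\mathbf 1\{x>t\}-\tfrac12\big).$$

The threshold $t=1$ will stand for the question that isolates the point $1$. Integrals with no stated measure are over $t\in[0,1]$.

**Lemma 9.** *For $k=2$, this $Y$ is optimal, $P$ is least favorable, and $v_2=1/(2(e^2-1))$. For every $k$, we have $v_k\ge v_2/(k-1)^2$.*

*Proof.* Write $\nu=1/(2(e^2-1))$ and $K(t)=\operatorname{Cov}_P(x,\mathbf 1\{x>t\})=\int_{[0,t]}(\frac12-x)\,dP$, extended continuously to $t=1$. Then

$$G(2F-1)=2t-1,\qquad G^2\Phi=A^2,\qquad K+\nu=G\Phi.\tag{8}$$

The first two identities are immediate. The two sides of the third agree at $t=0$, and both have $w$-derivative $-A\sinh w/(2\cosh^2w)$. Integrating it gives $\operatorname{Var}P=\int K=A^2-\nu$.

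For a rule with a jump of size $\Gamma$ at $t$, it follows that

$$\min_cL_{P,\nu}(c+\Gamma\mathbf 1\{x>t\})=\Gamma^2\Phi-2\Gamma(K+\nu)+\operatorname{Var}P+2\nu=\nu+\Phi(\Gamma-G)^2.$$

Thus $v_2\ge\Lambda(P,\nu)=\nu$.

By (8), every realization of $Y$ has $\int Y\,dP=\frac12$, and so has $L_{P,\nu}(Y)=\nu$. The rule $Y$ is unbiased. Its variance is constant because $\frac d{dx}\mathbb EY(x)^2=2x$. That constant is $\mathbb EL_{P,\nu}(Y)=\nu$, which proves the first claim.

For the second claim, observe that a nondecreasing function with $j$ values has $L_{P,\nu}\ge\nu+(2-j)A^2$. The cases $j=1,2$ follow from the last display. For $j\ge3$, the atoms alone give $L_{P,\nu}\ge-2\nu^2/\alpha=\nu-A^2$.

Now cover $[0,1]$ by $k-1$ closed intervals of length $1/(k-1)$. An unbiased $k$-valued rule takes at most two values in expectation on one of them. Rescaling that interval to $[0,1]$ and averaging $L_{P,\nu}$ gives $(k-1)^2v_k\ge\nu$. □

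From now on $v=v_2$. Call $\varphi$ *symmetric* if $\varphi(1-x)=\varphi(x)$. Every smooth symmetric $\varphi$ satisfies

$$\mathbb E\varphi'(t)=0,\qquad\operatorname{Cov}(\varphi'(t),Y(x))=\varphi(x)-\int\varphi\,dP.\tag{9}$$

Indeed, the covariance has derivative $\varphi'(x)$. Its $P$-average vanishes because $\int Y\,dP$ does not depend on $t$.

### 4.1. A One-Round Estimator

**Lemma 10.** *We have $\mathsf{mse}^*\le vn-2v\sqrt{a_1n}+O(1)$.*

*Proof.* Here $a=\operatorname{Var}G(t)=\int G-1=a_1$. Take $\xi=(G(t)-1)/\sqrt{a_1}$. The associated function $\gamma$ is smooth. It is symmetric because reflecting both $t$ and $x$ about $\frac12$ preserves $\xi$ and negates $Y-\frac12$.

With $\varepsilon=n^{-1/2}$, use the rule $Y+\varepsilon\gamma'(t)$ in (3). By (9) and (4), it is unbiased with variance

$$v+2\varepsilon(\gamma(x)-v\sqrt{a_1})+O(\varepsilon^2).$$

The perturbation changes $\gamma$ by $O(\varepsilon)$, so Lemma 4 gives the bound. □

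### 4.2. A Two-Round Estimator

**Lemma 11.** *Two rounds achieve MSE at most $vn-2v\sqrt{a_2n}+o(\sqrt n)$.*

*Proof.* We construct a family of reports, and then use a first round to choose among them.

*Step 1: the reports.* For small $\theta$, let $P_\theta$ have distribution function $F_\theta=F-\theta$ on $[0,1)$. Put $\Phi_\theta=F_\theta(1-F_\theta)$, $\mathcal J(\theta)=\int\sqrt{\Phi_\theta}$ and $G_\theta=\mathcal J(\theta)/\sqrt{\Phi_\theta}$. Draw $t$ with density $1/G_\theta$ and set

$$Y_\theta(x)=\tfrac12+\theta+G_\theta(t)\big(\mathbf 1\{x>t\}-1+F_\theta(t)\big).$$

This is the code of Jiang et al. (2026) for $P_\theta$. It is unbiased, and $Y_0=Y$. Its variance is the smooth function

$$V_\theta(x)=\int G_\theta\big(\mathbf 1\{x>t\}-1+F_\theta\big)^2-(x-\tfrac12-\theta)^2.$$

Let $\Psi(\theta)=\mathcal J(\theta)^2-\operatorname{Var}P+\theta^2$. The formula for $V_\theta$ gives

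$$\int V_\theta\,dP_\theta=\Psi(\theta),\qquad V_\theta(1)-V_\theta(0)=\Psi'(\theta).\tag{10}$$

We have $\mathcal J(0)=A$, $\mathcal J'(0)=0$ and $\mathcal J''(0)=-2A\int_{-1}^1\cosh^4w\,dw$. Hence $\Psi(\theta)=v-a_2\theta^2+O(|\theta|^3)$.

Expand $V_\theta=v-2\theta\beta+\theta^2\kappa+O(|\theta|^3)$. Since $V_\theta(x)=V_{-\theta}(1-x)$, the function $\kappa$ is symmetric and $\beta(1-x)=-\beta(x)$. Comparing coefficients in (10) gives

$$\beta(1)-\beta(0)=a_2,\qquad\int\kappa\,dP=a_2.$$

The statistic $Z_\theta(x)=\beta'(t)G_\theta(t)(\mathbf 1\{x>t\}-\frac12)$ is computed from the same answer, and has mean $\beta(x)$. The function $\tilde\gamma(x)=\operatorname{Cov}(Y_0(x),Z_0(x))$ is smooth and symmetric. By (2), $\int\tilde\gamma\,dP=va_2$.

For $\varepsilon\ge0$, put $\varphi=\varepsilon\tilde\gamma-\theta^2\kappa/2$ and define the report

$$T_{\theta,\varepsilon}(x)=Y_\theta(x)-\varepsilon Z_\theta(x)+\varphi'(t)-\mathbb E\varphi'(t).$$

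Its mean is $x-\varepsilon\beta(x)$. By (9), its variance is

$$v-2\theta\beta(x)+a_2\theta^2-2\varepsilon va_2+O(|\theta|^3+\varepsilon|\theta|+\varepsilon^2).\tag{11}$$

*Step 2: the estimator.* Fix $\rho\in(0,1)$, and then a sufficiently small $\delta>0$. Constants below may depend on both.

In the first round, use independent copies of $Y_0$ on a uniformly random set of $n_1=\lceil n^{2/3}\rceil$ agents. Let $\hat\theta$ be the average of their statistics $Z_0/a_2$. Put $n_2=n-n_1$ and

$$(\theta,\varepsilon)=\begin{cases}(\hat\theta,\ \rho/\sqrt{a_2n_2})&\text{if }|\hat\theta|\le\delta,\\(\delta\operatorname{sign}\hat\theta,\ 0)&\text{otherwise.}\end{cases}$$

In the second round, use independent copies of $T_{\theta,\varepsilon}$ on the other agents. Output the sum of all $n$ reports.

*Step 3: the error.* Let $\Delta_1$ and $\Delta_2$ be the errors of the two rounds. Then $\mathbb E\Delta_1^2=vn_1$ and $\mathbb E\Delta_1^4=O(n_1^2)$. Let $u$ be the average of $\beta(p_i)/a_2$ over second-round agents. Because the split is uniform, $\mathbb E(\hat\theta-u)^2=O(1/n_1)$.

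Given the first round, $\Delta_2$ has mean $-\varepsilon n_2a_2u$, and its variance is obtained by summing (11). In the two cases we use, respectively,

$$-2\theta u+\theta^2+\rho^2u^2\le2(\hat\theta-u)^2-\tfrac12(1-\rho^2)\theta^2,\qquad-2\theta u+\theta^2\le2(\hat\theta-u)^2-\tfrac12\theta^2.$$

For small $\delta$, the negative terms absorb the remainder in (11), up to $O(\varepsilon^2)$. In the second case $n_2\theta^2=n_2\delta^2$ also dominates $\sqrt{n_2}$. So for large $n$ and some $c>0$, both cases give

$$\mathbb E[\Delta_2^2\mid\text{round 1}]\le vn_2-2\rho v\sqrt{a_2n_2}-cn_2\theta^2+O\big(n_2(\hat\theta-u)^2+1\big).$$

It remains to bound the cross term. Let $\chi$ be the indicator of the second case. We have $\mathbb E\Delta_1u=0$, since $u$ depends only on the split and $\Delta_1$ is centered given the split. Young's inequality then gives

$$2\mathbb E\Delta_1\Delta_2\le O(\sqrt{n_2})\,\mathbb E|\Delta_1|\chi\le cn_2\delta^2\,\mathbb E\chi+O(\mathbb E\Delta_1^4/n_2).$$

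Since $\theta^2\ge\delta^2\chi$, the total MSE is at most $vn-2\rho v\sqrt{a_2n}+O(n^{1/3})$. As $\rho<1$ is arbitrary, the lemma follows. □

### 4.3. Matching Lower Bounds

To obtain the exact coefficients, we bend the family of Section 3.3.

**Lemma 12.** *We have $\mathsf{mse}^*\ge vn-2v\sqrt{a_1n}-O(1)$ and $\mathsf{mse}^{\rm seq}\ge vn-2v\sqrt{a_2n}-O(n^{1/4})$.*

*Proof.* For smooth functions $f_2,f_3$ to be chosen, let $P_\theta$ have distribution function

$$F_\theta=F-\theta-\theta^2f_2-\theta^3f_3\quad\text{on }[0,1).$$

Since $P$ has endpoint atoms and $F'$ is bounded away from zero, this family meets the conditions of Lemma 6 for small $\theta_0$. We may assume that every question is a threshold $t\in[0,1]$, since an answer can be ignored.

Define

$$\Phi_\theta=F_\theta(1-F_\theta),\qquad N_\theta(t)=\operatorname{Cov}_{P_\theta}(x,\mathbf 1\{x>t\})-v\,\partial_\theta F_\theta(t),\qquad r_\theta=N_\theta-G\Phi_\theta.$$

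Minimizing (5) over the two values of the rule, as in Lemma 9, gives the smooth function

$$H(t,\theta)=2\int N_\theta-\operatorname{Var}P_\theta-\frac{N_\theta(t)^2}{\Phi_\theta(t)}.\tag{12}$$

Write $H=v+\theta H_1(t)+\theta^2H_2(t)+\theta^3H_3(t)+O(\theta^4)$. By (8), $r_\theta=\theta r+O(\theta^2)$ for some smooth $r$. The function $f_2$ enters $r$ only through the term $2vf_2$, and $f_3$ does not enter it. So we may prescribe $r$ freely.

Averaging (12) against the density $1/G$ gives

$$\int\frac{H(\cdot,\theta)}{G}=\int G\Phi_\theta-\operatorname{Var}P_\theta-\int\frac{r_\theta^2}{G\Phi_\theta}.$$

Put $f=F-F_\theta$. The first two terms on the right sum to $v-\int Gf^2+(\int f)^2$, because the terms linear in $f$ cancel by (8). As $f=\theta+O(\theta^2)$, we obtain

$$\int\frac{H_1}G=0,\qquad\int\frac{H_2}G=-\bar a,\qquad\text{where }\ \bar a=a_1+\int\frac{r^2}{G\Phi}.\tag{13}$$

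By (12), $f_3$ leaves $H_1$ unchanged and contributes $6v(\int f_3-Gf_3)$ to $H_2$. This contribution can be any smooth function whose average against $1/G$ is zero. We therefore choose $f_3$ so that $H_2\equiv-\bar a$.

For one round, take $r=0$, so that $\bar a=a_1$. The thresholds are fixed, so the odd powers of $\theta$ average to zero. Lemma 6 gives

$$\mathsf{mse}^*\ge vn-a_1n\sigma^2-v^2/\sigma^2-O(n\sigma^4+1).$$

For sequential estimators, take $r=\frac12-t$. Then

$$\bar a=a_1+2A^2\int_{-1}^1\sinh^2w\cosh^2w\,dw=a_2.$$

Up to a constant, $H_1$ equals $-G^2(2F-1)-2Gr$, which vanishes by (8). So $H_1\equiv0$ by (13). Hence $H(t,\theta)=v-a_2\theta^2+O(|\theta|^3)$ for every threshold, however it was chosen. Lemma 6 gives

$$\mathsf{mse}^{\rm seq}\ge vn-a_2n\sigma^2-v^2/\sigma^2-O(n\sigma^3+1).$$

In each case, take $\sigma^2=v/\sqrt{\bar an}$. □

Since $2v=1/(e^2-1)$, Lemmas 9–12 prove Theorem 2.

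## 5. Discussion

Our remainder terms depend on $k$, but the ratio $\mathsf{mse}^*/(v_kn)$ tends to $1$ uniformly in $k$. Theorem 1 covers any bounded range of $k$. For larger $k$, the lower bound of Kahng et al. already places the ratio in $[(1-1/k)^2,1]$.

For $k\ge3$, Lemma 2 gives the variational formula $v_k=\max\Lambda$, but we have no closed form for $v_k$ or for an optimal rule. The coefficient of $\sqrt n$ also remains open in this case. So does the order of the sequential gain, which we have placed between $\sqrt n$ and $n^{2/3}$.
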